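# Conditioning as a Model of Belief Change in Dynamic Systems: Representation and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman and Halpern proposed that minimal change of belief be understood as conditioning a prior plausibility measure on the runs of a system. They showed that every Katsuno–Mendelzon update operator arises in this way. We ask which other forms of belief change do. We assume finite propositional languages, reliable observations that convey nothing beyond their truth, and qualitative priors that rule out no finite history. Our main result is that the question is undecidable. With the language as part of the input, it is co-r.e.-complete whether a given AGM revision operator arises by conditioning from some initial belief set. The corresponding problem for finite-state agents that satisfy the Darwiche–Pearl postulates is also co-r.e.-complete. Hence no finite set of effectively checkable postulates characterizes conditioning over all finite languages. For ranked priors we give an exact characterization that uses an acyclicity condition. It implies that an AGM operator with a ranked prior has one that can be evaluated in polynomial space, while for some such operator every prior is PSPACE-hard. Finally, we construct a finite-state agent that satisfies the AGM postulates and arises by conditioning, but only on noncomputable priors.

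## 1 Introduction

There are two traditional ways to say how an agent should respond to new information. One lists postulates that the response must obey, as is done for *revision* (Alchourrón, Gärdenfors, & Makinson, 1985; AGM from now on) and for *update* (Katsuno & Mendelzon, 1991a). The other gives the agent a prior over the ways the world might evolve, and has her condition on what she observes. Friedman and Halpern (1999) connected the two. Using plausibility measures on runs, they obtained update by conditioning on a lexicographic prior. They obtained revision by conditioning on a ranked prior, provided that propositions are static and the observations are jointly consistent. They proposed conditioning as the common foundation of minimal change, and set the goal of understanding the full range of operations that it produces.

This goal raises two questions. First, which forms of belief change *are* conditioning? With static propositions and ranked priors, Friedman and Halpern answer this with nine postulates. But an agent who observes $p$ and later $\neg p$ lives in a changing world, and there we would like a corresponding list. Second, when an agent does condition, how complicated must her prior be? There are uncountably many runs, so we would like simple behavior to have a simple explanation.

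We answer both questions, under the assumptions on observations and priors stated in the abstract. Our main theorem says that there is no such list. An AGM operator on a finite propositional language is a finite table, and we show that it is undecidable whether iterating a given table amounts to conditioning. It does not matter whether we ask for a ranked prior or allow any qualitative one. Nor is the result an artifact of identifying epistemic states with belief sets. It also holds for finite-state agents that satisfy the iteration postulates of Darwiche and Pearl (1997).

For ranked priors we can say exactly what conditioning requires. Two local conditions reduce the agent's behavior to comparisons between pairs of histories, and these comparisons must be acyclic. This characterization describes all the ranked priors of an agent, and it leads to an answer to the second question. An AGM operator that has a ranked prior has one that is computable in polynomial space and never revises beliefs about the past. This space bound is optimal. Once the agent has a finite memory beyond her belief set, no bound is possible: she may be conditioning although none of her priors is computable.

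The closest earlier work is that of Berger, Lehmann, and Schlechta (1999). They characterize the operators on observation sequences of a given length that come from a ranking of histories of that length, extending the distance semantics of Lehmann, Magidor, and Schlechta (2001). Our characterization refines theirs. It works with individual histories, in the manner of revealed preference theory (Richter, 1966), and it ties all lengths to one prior. Schlechta (2004) and Ben-Naim (2006) show that distance operators have no characterization by finitely many universally quantified conditions. Turán and Yaggie (2015) prove results of the same kind for classes of one-step revision operators. Those results exclude particular forms of postulate. Distance operators on finite languages, for example, form a decidable class, and can be characterized in second-order logic. Our result excludes every logic whose sentences can be checked on a given operator.

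Undecidability has entered belief change in other ways. Sauerwald and Beierle (2022) simulate Turing machines by revision operators that store the tape in unbounded ranks. Gaißer, Klumpp, and Ribeiro (2026) show that a condition on preference relations for contraction in temporal logic is undecidable. Our agents are propositional and have finitely many states. What is undecidable is whether their behavior has an explanation.

The paper proceeds as follows. Section 2 presents the framework, and Section 3 recalls the forms of revision that we use. Section 4 characterizes conditioning on ranked priors. Section 5 contains the undecidability theorem, and Section 6 treats the complexity of priors. Section 7 compares the results, and Section 8 concludes. The longer proofs are in the appendix.

## 2 The Framework

We use the framework of Friedman and Halpern (1999), in a form that keeps only the states of the environment.

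### 2.1 Runs and Observations

Let $W$ be the set of *worlds*, that is, truth assignments, of a finite propositional language. We identify formulas and belief sets with their sets of models, and consider only consistent ones. A *run* is an infinite sequence $w_1w_2\ldots$ of worlds. A *history* is a nonempty finite sequence $p=p_1\ldots p_m$. We write $\mathrm{last}(p)$ for $p_m$, and $p^+$ for $p$ with its last world repeated once more.

An *observation* is a nonempty set of worlds. We identify a sequence of observations $\sigma=A_1\ldots A_m$ with the set of histories $A_1\times\cdots\times A_m$. A world or a history may stand for the corresponding singleton. A set of histories of a common length also denotes an *event*, namely the set of runs that begin with one of them.

An *agent* is a function $B$ that assigns to each $\sigma=A_1\ldots A_m$, $m\ge1$, a nonempty set $B(\sigma)\subseteq A_m$. This is her belief set about the current world. She is *finite-state* if $B(\sigma)$ is the output of a finite automaton that reads $\sigma$.

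### 2.2 Plausibility Measures

A *prior* is a map $\mathrm{Pl}$ from events to a partially ordered set that satisfies three conditions.

> **A1** If $E\subseteq F$, then $\mathrm{Pl}(E)\le \mathrm{Pl}(F)$.
>
> **A2** If $E,F,H$ are pairwise disjoint, $\mathrm{Pl}(E\cup F)>\mathrm{Pl}(H)$, and $\mathrm{Pl}(E\cup H)>\mathrm{Pl}(F)$, then $\mathrm{Pl}(E)>\mathrm{Pl}(F\cup H)$.
>
> **POS** If $E\ne\emptyset$, then $\mathrm{Pl}(E)>\mathrm{Pl}(\emptyset)$.

Thus all our priors are *qualitative* plausibility measures. An event $N\subseteq E$ is *negligible in* $E$ if $\mathrm{Pl}(N)<\mathrm{Pl}(E\setminus N)$. By A1, this property is preserved when $N$ shrinks or $E$ grows. By A1 and A2, a finite union of events negligible in $E$ is negligible in $E$.

### 2.3 Conditioning

After observing $\sigma$, an agent who conditions believes $C\subseteq W$ if the histories in $\sigma$ that end outside $C$ are negligible in $\sigma$. There is a least such $C$, which we denote $B_{\mathrm{Pl}}(\sigma)$. We say that $\mathrm{Pl}$ *captures* the agent $B$ if $B=B_{\mathrm{Pl}}$.

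These definitions describe the belief change systems of Friedman and Halpern that satisfy three of their conditions: UPD1 (environment states are truth assignments), UPD3 (no finite history is ruled out), and UPD4 (an observation conveys only its truth). We drop UPD2, which prescribes the form of the prior. In any such system, the plausibility of events about the environment is a prior in our sense, and by UPD4 it determines the beliefs.

Conversely, each ranked prior, as defined next, yields such a system. We allow every truthful sequence of observations along each run, and rank runs by their environment states alone. Their runs also have an unobserved state at time 0, which we take to be most plausibly equal to $w_1$. So our negative results apply to all such systems, and our constructions produce such systems.

### 2.4 Ranked Priors

A prior is *ranked* if its values are totally ordered and $\mathrm{Pl}(E\cup F)=\max(\mathrm{Pl}(E),\mathrm{Pl}(F))$. Write $p\preceq r$ for $\mathrm{Pl}(p)\ge\mathrm{Pl}(r)$. A ranked prior amounts to a total preorder $\preceq$ on histories that satisfies the following condition.

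> **COH** For each $p$, we have $p\preceq pv$ for all $v\in W$, and $pv\preceq p$ for some $v\in W$.

The plausibility of a set of histories is then that of its minimal members, and $B_{\mathrm{Pl}}(\sigma)$ is the set of last worlds of the minimal histories in $\sigma$.

To construct ranked priors, we give a total preorder on each $W^m$ and check two conditions.

> **IN1** $p\preceq r$ if and only if $p^+\preceq r^+$.
>
> **IN2** $p^+\prec pv$ whenever $v\neq\mathrm{last}(p)$.

We then compare histories of different lengths by repeating the last world of the shorter one. The resulting preorder satisfies COH. We call such a prior *inertial*.

## 3 Review of Revision

We use the semantic form of the postulates (Grove, 1988; Katsuno & Mendelzon, 1991b). An *AGM operator* $\circ$ assigns to each belief set $K$ a total preorder $\le_K$ on $W$ whose minimal worlds are exactly those of $K$, and sets $K\circ A=\min(A,\le_K)$. In particular, $K\circ A=K\cap A$ whenever this intersection is nonempty.

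A prior *captures $\circ$ from $K$* if it captures the agent
$$B(A_1\ldots A_m)=K\circ A_1\circ\cdots\circ A_m .$$
It *captures* $\circ$ if it does so from some $K$. This is the sense in which Friedman and Halpern (1999, Theorem 6.2) capture every update operator.

More generally, $B$ is an *AGM agent* if for each $\sigma$, including the empty sequence, there is a total preorder $\le_\sigma$ on $W$ with $B(\sigma A)=\min(A,\le_\sigma)$. For nonempty $\sigma$, we require the minimal worlds of $\le_\sigma$ to be $B(\sigma)$. Every inertial prior defines an AGM agent: compare $u$ and $v$ by the minimal histories in $\sigma u$ and $\sigma v$.

An AGM agent is a *DP agent* if two further conditions hold for all $\sigma$ and $A$. First, $\le_\sigma$ and $\le_{\sigma A}$ agree within $A$ and within $W\setminus A$. Second, if $u\in A$ and $v\notin A$, then $u\le_\sigma v$ implies $u\le_{\sigma A}v$, and likewise for $<$. These conditions are equivalent to the four iteration postulates of Darwiche and Pearl (1997).

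## 4 Capturing an Agent

An agent's beliefs show only how her most plausible histories end. Moreover, she cannot observe that one of two given histories $p$ and $r$ has occurred. The nearest available observation sequence is
$$[p,r]=\{p_1,r_1\}\ldots\{p_m,r_m\},$$
which also contains every mixture of $p$ and $r$. For ranked priors, these sequences nevertheless carry all the information.

> **PAIR1** If $r\in\sigma$ and $v\in B(\sigma)$, then $v\in B([p,r])$ for some $p\in\sigma$.
>
> **PAIR2** If $r\in\sigma$ and $\mathrm{last}(r)\notin B(\sigma)$, then $\mathrm{last}(r)\notin B([p,r])$ for some $p\in\sigma$.

The agent reveals a comparison between $p$ and $r$ when no mixture can account for her beliefs. For histories of equal length, we define two kinds of *arcs* from $p$ to $r$.

- There is a *weak* arc if $\mathrm{last}(p)\in B([p,r])$, but $\mathrm{last}(p)\notin B([q,r])$ for all $q\in[p,r]\setminus\{p\}$.
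- There is a *strict* arc if $\mathrm{last}(r)\notin B([p,r])$, but $\mathrm{last}(r)\in B([q,r])$ for all $q\in[p,r]\setminus\{p\}$.

To connect different lengths, we add weak arcs from $p$ to $pv$ for all $v$, and from $pv$ to $p$ for $v\in B(pW)$. A preorder *respects* an arc from $p$ to $r$ if $p\preceq r$, with $p\prec r$ when the arc is strict.

> **ACYC** No cycle of arcs contains a strict arc.

**Theorem 4.1:** *A total preorder on histories is a ranked prior that captures $B$ if and only if $B$ satisfies PAIR1 and PAIR2 and the preorder respects all arcs. Consequently, some ranked prior captures $B$ if and only if $B$ satisfies PAIR1, PAIR2, and ACYC.*

**Proof:** See Appendix A.1. ∎

A stronger kind of comparison constrains all priors, ranked or not. We say that $p$ *defeats* $r$ if their last worlds differ, $B([p,r])=\{\mathrm{last}(p)\}$, and $B([q,r])=\{\mathrm{last}(r)\}$ for all $q\in[p,r]\setminus\{p\}$.

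**Lemma 4.2:** *If $p$ defeats $r$, then $\mathrm{Pl}(p)>\mathrm{Pl}(r)$ for every prior that captures $B$.*

**Proof:** Let $q\in[p,r]\setminus\{p\}$. If $q$ ends in $\mathrm{last}(r)$, it is negligible in $[p,r]$. Otherwise it is negligible in $[q,r]$, and hence again in $[p,r]$. So $[p,r]\setminus\{p\}$ is negligible in $[p,r]$, and it contains $r$. ∎

**Example 4.3:** Take worlds $s$, $x_i$, and $y_i$, for $i\in\mathbb Z_4$. Since the preorders $\le_K$ can be chosen independently, there is an AGM operator such that, for all $i$,

- $\{s\}\circ\{x_i,x_{i+1}\}=\{x_i,x_{i+1}\}$,
- $\{x_i\}\circ\{y_0,\ldots,y_3\}=\{y_i\}$, and
- $\{x_i,x_{i+1}\}\circ\{y_i,y_{i+1}\}=\{y_i\}$.

Whatever the initial belief set, $sx_iy_i$ defeats $sx_{i+1}y_{i+1}$. These defeats form a cycle, so no prior captures the operator. The example is a variant of the "hamster wheel" of Schlechta (2004; see also Ben-Naim, 2006). ∎

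## 5 Capturing Revision Operators

We begin with the easy case of an agent who starts in complete ignorance. An AGM operator is *distance-based* (Lehmann et al., 2001) if there is a function $d:W^2\to[0,\infty)$, zero exactly on the diagonal, such that $K\circ A$ consists of the $v\in A$ that minimize $\min_{u\in K}d(u,v)$.

**Proposition 5.1:** *An AGM operator is captured from $W$ by a ranked prior if and only if it is distance-based.*

**Proof:** Given the prior, let $d$ order the pairs $(u,v)$ as the prior orders the histories $uv$. Then $K\circ A=B(KA)$ has the required form. Since $\{u\}\circ W=\{u\}$ and $W\circ W=W$, the minimal pairs are exactly the diagonal ones. Conversely, order histories lexicographically by $(d(p_1,p_2),d(p_2,p_3),\ldots)$. This prior is inertial, and it captures $\circ$ from $W$ by induction on the length of $\sigma$. ∎

The first half is the observation of Berger et al. (1999) that a distance is a ranking of histories of length two. It makes this case decidable. The argument works because an ignorant agent reaches every belief set in one step.

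An agent with initial beliefs may reach a given belief set only through particular histories. The comparisons that she reveals then depend on those histories, and the problem changes completely.

**Theorem 5.2:** *From a Turing machine $M$ one can compute an AGM operator $\circ_M$ and a finite-state DP agent $B_M$, each over a finite propositional language that depends on $M$, with the following properties.*

*(a) If $M$ does not halt on the empty tape, then each of them is captured by a ranked prior.*

*(b) If $M$ halts on the empty tape, then neither is captured by any prior.*

*For AGM operators and for finite-state DP agents, the existence of a capturing prior and the existence of a capturing ranked prior are co-r.e.-complete problems.*

**Proof:** In outline, we replace the worlds $x_i$ of Example 4.3 by histories that spell out steps of $M$, each in one of four colors. A step defeats the next step in the next color. A cycle in the configuration graph of $M$ therefore excludes every prior.

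The difficulty is the converse, since the agent must respond coherently to *every* observation sequence and cannot remember a configuration. We arrange that a sequence containing two unrelated steps of different colors also contains a mixture that is more plausible than both. The agent is then never asked to compare unrelated steps of different colors, and any topological ordering of the configuration graph yields a prior. See Appendix A.2. ∎

Gärtner and Thomas (2015) also encode computations as cycles among locally consistent comparisons, in their work on unique sink orientations of cubes.

Call a postulate *effectively checkable* if an algorithm decides whether a given operator, or a given finite-state agent, satisfies it. Every sentence of first-order or higher-order logic about the finite table of an operator is of this kind. So is every first-order sentence that quantifies over histories and observation sequences of arbitrary length, using predicates recognized by synchronous finite automata (Khoussainov & Nerode, 1995). PAIR1 and PAIR2 are examples.

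**Corollary 5.3:** *No finite set of effectively checkable postulates characterizes, over all finite languages, the AGM operators that are captured by a prior. The same holds for ranked priors, and for finite-state DP agents.*

**Proof:** Such a set would give a decision procedure. ∎

In particular, ACYC cannot be replaced by finitely many conditions like PAIR1 and PAIR2. A failure of conditioning always shows up on observation sequences of some finite length (Appendix A.2), but that length has no computable bound in terms of the operator.

## 6 Describing the Prior

Suppose now that an agent is known to be conditioning. The *comparison problem* of a prior asks, for two histories $p$ and $r$ of equal length, whether $\mathrm{Pl}(p)>\mathrm{Pl}(r)$.

A ranked prior is *chronological* if $p\prec r$ implies $pu\prec rv$, for all $p,r$ of equal length and all worlds $u,v$. With such a prior, the most plausible histories in $\sigma A$ extend most plausible histories in $\sigma$. The agent never takes back a belief about the past.

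**Theorem 6.1:** *If an AGM operator is captured from $K$ by a ranked prior, then it is captured from $K$ by a chronological ranked prior whose comparison problem is in PSPACE.*

**Proof:** See Appendix A.3. ∎

Thus the feature that Friedman and Halpern found in their priors for update can always be had for AGM operators with a ranked prior. Such a prior may, however, be much harder to evaluate than the operator, which takes one table lookup per observation.

**Theorem 6.2:** *There is an AGM operator on a finite language that is captured by a ranked prior, such that every prior that captures it has a PSPACE-hard comparison problem.*

**Proof:** See Appendix A.3. ∎

Theorem 6.1 depends on the agent's state being her belief set. With a finite amount of additional memory, she can force the order of two short histories to depend on arbitrarily long ones.

**Theorem 6.3:** *There is a finite-state AGM agent that is captured by a ranked prior, such that every prior that captures her has an undecidable comparison problem.*

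**Proof:** See Appendix A.3. ∎

The situation resembles that of tile sets that tile the plane, but only noncomputably (Myers, 1974).

## 7 Synthesis

Table 1 places these results beside the earlier one for update.

| Form of belief change | Existence of a prior | Form of the prior |
|---|---|---|
| Update operators (Friedman & Halpern, 1999) | Always | Lexicographic, from a distance |
| AGM operators from ignorance, ranked priors | Exactly when distance-based | Lexicographic, from a distance |
| AGM operators | Co-r.e.-complete | In PSPACE if a ranked prior exists; may have to be PSPACE-hard |
| Finite-state AGM agents | Co-r.e.-complete, even for DP agents | May have to be noncomputable |

*Table 1: Conditioning on runs, for finite languages.*

In the first two rows, the prior can be read off from single steps of belief change. In the last two, it must reconcile comparisons among histories of every length. The AGM and DP postulates constrain what happens from one state, or from one state to the next, and leave this global requirement open.

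Friedman and Halpern (1996) suggest the Markov assumption as a way to describe priors compactly, and show that by enlarging the state space it can simulate any prior up to a fixed time. Theorem 6.3 shows that no finite state space suffices for all times, as long as the operations and the order on plausibility values are computable. A Markov chain of this kind, even with hidden states, has a decidable comparison problem.

## 8 Conclusion

We have characterized conditioning on ranked priors in a changing world. We have also shown that no finite list of effectively checkable postulates describes conditioning, for ranked or for qualitative priors. This gives formal support to Friedman and Halpern's preference for explicit models over postulates. It also limits the converse hope, that a simple and coherent agent can always be given a simple model.

Three questions remain open. We do not know whether an AGM operator with a qualitative prior always has a ranked one. We do not know whether the agent of Theorem 6.3 can be made a DP agent. Finally, our reduction lets the language grow with the machine. For operators this is necessary, since a fixed finite language has only finitely many of them, but for finite-state agents it may not be.

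## Appendix A. Proofs

### A.1 Proofs for Section 4

A total preorder on $W^m$ *realizes* $B$ if, for every $\sigma$ of length $m$, the last worlds of the minimal histories in $\sigma$ form the set $B(\sigma)$. In that case, for sequences $\sigma'\subseteq\sigma$ of length $m$,

$$\text{if } \sigma' \text{ contains a minimal history } p \text{ of } \sigma, \text{ then } \mathrm{last}(p)\in B(\sigma')\subseteq B(\sigma). \tag{1}$$

**Lemma A.1:** *A total preorder on $W^m$ realizes $B$ if and only if PAIR1 and PAIR2 hold at length $m$ and the preorder respects the arcs within $W^m$.*

**Proof:** Suppose that $\preceq$ realizes $B$. For PAIR1, take $p$ minimal in $\sigma$ and ending in $v$. For PAIR2, take any $p$ minimal in $\sigma$. In both cases apply (1) to $[p,r]$.

Given a weak arc from $p$ to $r$, choose $q$ minimal in $[p,r]$ with $\mathrm{last}(q)=\mathrm{last}(p)$. By (1), $\mathrm{last}(p)\in B([q,r])$. So $q=p$, and $p\preceq r$.

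Given a strict arc, choose any $q$ minimal in $[p,r]$. By (1), $\mathrm{last}(r)\notin B([q,r])$, so $q=p$. Since $\mathrm{last}(r)\notin B([p,r])$, the history $r$ is not minimal. Hence $p\prec r$.

For the converse, let $r$ be minimal in $\sigma$. Note that if $p\in\sigma$, then each $q\in[p,r]\setminus\{p\}$ lies in $\sigma$ and is closer to $r$ than $p$ is, in Hamming distance.

Suppose that $\mathrm{last}(r)\notin B(\sigma)$. Among the histories $p$ supplied by PAIR2, take one closest to $r$. There is a strict arc from $p$ to $r$, contradicting the minimality of $r$. So every minimal history ends in $B(\sigma)$.

Now let $v\in B(\sigma)$ with $v\ne\mathrm{last}(r)$. Among the histories $p$ supplied by PAIR1, take one closest to $r$. Since $B([p,r])\subseteq\{\mathrm{last}(p),\mathrm{last}(r)\}$, we have $\mathrm{last}(p)=v$. There is a weak arc from $p$ to $r$, so $p$ is a minimal history ending in $v$. ∎

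**Proof of Theorem 4.1:** A ranked prior that captures $B$ respects the arcs between different lengths. Indeed, $v\in B(pW)$ means that $pv$ is a minimal extension of $p$, so COH applies. Conversely, respecting these arcs implies COH, because $B(pW)\ne\emptyset$. The first assertion now follows from Lemma A.1.

ACYC is clearly necessary for a preorder to respect all arcs. If it holds, linearly order the strongly connected components of the arcs in a way that extends reachability. Strict arcs join different components, so the induced preorder respects all arcs. ∎

### A.2 Proofs for Section 5

We first encode computations as graphs, and then edges of graphs as histories. The two constructions of Theorem 5.2 follow. The graphs and the encoding are used again in Appendix A.3.

#### Graphs

An *automatic graph* has as vertices the nonempty words over a finite alphabet. Its edges are the pairs accepted by a deterministic finite automaton that reads two words in parallel, the shorter one padded with $\#$. The automaton accepts no other strings. The *length* of an edge is that of its longer word. The graph is *length-preserving* if the two words of each edge have equal length.

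An edge $e'$ *follows* $e$ if its source is the target of $e$. We say that $e$ *leads to* $e'$ if there are edges $e=e_0,\ldots,e_l=e'$, each following the previous one, where $l$ is a positive multiple of 4.

**Lemma A.2:**

*(a) From a Turing machine $M$ one can compute a length-preserving automatic graph that has a cycle if and only if $M$ halts on the empty tape.*

*(b) There are a PSPACE-complete set $X_0$, with complement $X_1$, and an acyclic length-preserving automatic graph with the following property. From $x$ one can compute, in polynomial time, edges $e_{x,0}$ and $e_{x,1}$ of equal length such that, if $x\in X_j$, then $e_{x,j}$ leads to $e_{x,1-j}$.*

*(c) There are recursively inseparable sets $X_0,X_1$ and an acyclic automatic graph, not necessarily length-preserving, with computable edges $e_{x,0},e_{x,1}$ as in (b).*

**Proof:** We write tuples on parallel tracks. A synchronous automaton can check that a track is copied, that a counter is incremented, and that a machine configuration is initial or advances by one move. Words not of the forms below are isolated vertices.

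(a) A vertex of length $n$ holds a configuration on $n$ cells and a unary counter with value at most $n$. A *step* edge makes one move of $M$ within these cells and increments the counter. A *reset* edge goes from a halting configuration to the initial configuration on $n$ cells, with counter 0.

A cycle must contain a reset. From one reset to the next it follows the computation on the empty tape, so $M$ halts. Conversely, if $M$ halts, there is a cycle for every large $n$.

(b), (c) Take a deterministic machine that, on input $x$, may halt with verdict 0 or 1. Let $X_j$ be the set of inputs with verdict $j$. Halted configurations move to themselves. A vertex is a tuple $(x,j,C,k)$, with a bit $j$, a configuration $C$, and a counter $k$. A step edge advances $C$ and increments $k$. If $C$ has halted with verdict $j$ and $k$ is *final*, a reset edge goes to $(x,1-j,C_x,0)$, where $C_x$ is the initial configuration on $x$.

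For (b), the machine decides a PSPACE-complete set within the cells of its input. The counter has $|x|$ digits in base $\beta$, where $\beta$ is a multiple of 4 so large that the machine halts in fewer than $\beta^{|x|}$ moves. Only the largest value is final, and it cannot be incremented.

For (c), the machine runs program $x$ on input $x$, and gives a verdict when the output is 0 or 1. These two sets of inputs are recursively inseparable. The tracks are unbounded, with trailing blanks removed. The counter is unary, and $k$ is final if $k\equiv3\pmod 4$.

A cycle would contain a reset, and hence resets from both values of $j$. Between consecutive resets it follows the computation on $x$, which cannot have both verdicts. So both graphs are acyclic.

Let $e_{x,j}$ be the step edge out of $(x,j,C_x,0)$. If $x\in X_j$, then $k$ steps, for a suitable $k\equiv3\pmod4$, and one reset reach $(x,1-j,C_x,0)$. ∎

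#### Rows

Fix an automatic graph $G$. A *tile* is a transition of its automaton. Let $U$ consist of the following worlds:

- a start world $s$;
- *tile worlds* $(\tau,i,0)$ and $(\tau,i,1)$, for each tile $\tau$ and *color* $i\in\mathbb Z_4$;
- worlds $y_i$ of color $i$, for $i\in\mathbb Z_4$;
- unused worlds, so that the total number of worlds in each construction is a power of 2.

A tile world has a *source letter* and a *target letter*, namely those read by its tile. Both letters of $y_i$ are $\#$. The *legal* steps are:

- from $s$ to $(\tau,i,0)$, if $\tau$ leaves the initial state;
- from $(\tau,i,0)$ to $(\tau,i,1)$;
- from $(\tau,i,1)$ to $(\tau',i,0)$, if $\tau'$ begins where $\tau$ ends;
- from $(\tau,i,1)$ to $y_i$, if $\tau$ ends in an accepting state. Such a step is an *exit*.

A history is *legal* if it starts at $s$ and takes only legal steps. For each edge $e$ and color $i$ there is exactly one legal history of color $i$ that spells out the run of the automaton on $e$ and then exits. We call it the *row* $\rho(e,i)$. Every legal history that ends in an exit is a row. A *padded row* is a row followed by zero or more repetitions of its last world.

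If $e'$ follows $e$, we call $\rho(e',i+1)$ a *successor* of $\rho(e,i)$, with or without padding. If $G$ is acyclic, extend reachability to a linear order on its vertices, and embed this countable order in $(0,1)$. Let $h(\rho)$ be the value of the source of the edge of $\rho$. Then $h(\rho)<h(\rho')$ whenever $\rho'$ is a successor of $\rho$.

Two colored worlds *fit* if they have the same color, or if their colors are $i$ and $i+1$ and the target letter of the former equals the source letter of the latter. This relation is symmetric. A *clash* is a step from a world $(\tau,i,0)$ to a world $(\tau',j,1)$ or $y_j$ that does not fit it. A clash changes color, so it is neither legal nor a repetition.

**Lemma A.3:** *Let $\rho$ and $\rho'$ be padded rows of equal length and different colors.*

*(a) If $\rho'$ is a successor of $\rho$, then no history in $[\rho,\rho']$ contains a clash.*

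*(b) If no history in $[\rho,\rho']$ begins with a legal history followed by a clash, then one of the two rows is a successor of the other.*

**Proof:** At times $2k$ and $2k+1$, a padded row carries the $k$th letters of the source and target of its edge, both padded with $\#$. A clash can occur only from a time $2k$ to time $2k+1$, on passing from one row to the other. In case (a), the two worlds involved always fit.

For (b), let $k$ be at most the length of the longer edge. At time $2k$, one of the rows is at a world $(\tau,i,0)$. Follow that row up to time $2k$, and the other row afterwards. The switch is not a clash, so the $k$th letters fit. Taking $k=1$ shows that the colors are adjacent, say $i$ for $\rho$ and $i+1$ for $\rho'$. Taking all $k$ shows that the target of the first edge is the source of the second. ∎

We divide the words over $U$ into three *classes*.

- Class 0 contains the legal histories without an exit, followed by zero or more repetitions of their last world. It also contains all histories that begin with a legal history followed by a clash.
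- Class 1 contains the padded rows.
- Class 2 contains everything else, including the empty word.

Extending a history never lowers its class, and repeating its last world preserves its class. Extending a padded row by any other world gives class 2.

Let $\sigma$ be an observation sequence over $U$ in which the least class that occurs is 1. By Lemma A.3(b), any two of its padded rows have equal or adjacent colors. So these colors form a set $\{i\}$ or $\{i,i+1\}$. We call $i$ the *leading color* of $\sigma$. A finite automaton reading $\sigma$ can compute the least class and the leading color, by the subset construction. We need two further facts.

> **(F1)** If $G$ is acyclic and $\sigma$ has least class 1, then the padded rows in $\sigma$ that minimize $h$ have the leading color.
>
> **(F2)** Let $\rho$ have color $i$, and let $\rho'$ be a successor of $\rho$, padded to the same length. Then $[\rho,\rho']$ has least class 1 and leading color $i$. For $q\in[\rho,\rho']\setminus\{\rho\}$, the sequence $[q,\rho']$ has least class 1 and leading color $i+1$.

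For (F1), Lemma A.3(b) makes every row of color $i+1$ in $\sigma$ a successor of every row of color $i$. For (F2), the histories in $[\rho,\rho']$ contain no clash and end in some $y_j$, so none has class 0. Legal steps preserve color, so the only padded rows there are $\rho$ and $\rho'$. Finally, $\rho\notin[q,\rho']$.

#### The AGM Operator

Let $G$ be length-preserving, let $W=U$, and fix an injection $\varepsilon:W\to(0,1)\cap\mathbb Q$. Define
$$
d(u,v)=\begin{cases}
0&\text{if }u=v,\\
1+\varepsilon(v)&\text{if the step is a clash},\\
2&\text{if the step is legal and not an exit},\\
3&\text{if the step is an exit},\\
4+\varepsilon(v)&\text{otherwise.}
\end{cases}
$$
Put $d_K(v)=\min_{u\in K}d(u,v)$. Let $\le_K$ order worlds by $d_K$, with one adjustment: if $d_K(y_i)=d_K(y_{i+1})=3$, then $y_{i+1}$ is given the value $3.5$. The minimal worlds are exactly those of $K$. So this defines an AGM operator $\circ_G$.

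**Lemma A.4:** *For $\circ_G$ and any initial belief set, each row defeats each of its successors.*

**Proof:** Let $\rho$ have color $i$, and let $\rho'$ be a successor of $\rho$. The two rows have equal length. The first observation in $[\rho,\rho']$ makes the belief set $\{s\}$.

Each later observation is disjoint from the previous one, and by Lemma A.3(a) no clash is available. So, before the exit, both observed worlds have value 2, and the belief set at time $t$ is $\{\rho_t,\rho'_t\}$. At the exit, $y_i$ has value 3 and $y_{i+1}$ has value $3.5$. The final belief set is $\{y_i\}$.

If $q\in[\rho,\rho']\setminus\{\rho\}$, then $[q,\rho']$ contains an observation $\{\rho'_t\}$ with $t\ge2$. From the belief set $\{\rho'_t\}$, the world $\rho'_{t+1}$ has value at most 3, while $\rho_{t+1}$ has value greater than 4. So the beliefs follow $\rho'$ from time $t$ on, and end at $\{y_{i+1}\}$. ∎

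**Lemma A.5:** *If $G$ is acyclic, then a ranked prior captures $\circ_G$ from $\{s\}$.*

**Proof:** Put $p_0=s$ for every history $p$. The *cost* of its $t$th step is $d(p_{t-1},p_t)$, with one exception. Consider the part of $p_0\ldots p_t$ from the last occurrence of $s$, and delete consecutive repetitions. If the step is an exit and this part is a row $\rho$, the cost is $3+h(\rho)$. Order histories lexicographically by their sequences of costs. Repetitions cost 0 and all other steps cost more, so this is an inertial prior.

We use induction on the length of $\sigma$. Let $P$ be the set of minimal histories in $\sigma$, and suppose that their last worlds form the current belief set $K$. For empty $\sigma$, the set $P$ holds the empty word, with last world $p_0=s$.

The minimal histories in $\sigma A$ are those $pv$, with $p\in P$ and $v\in A$, whose last step is cheapest. Let $c(v)$ be the least cost of a step to $v$ from a member of $P$. It suffices to show that $c$ induces the preorder $\le_K$.

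We have $c(v)=d_K(v)$ unless $d_K(v)=3$, in which case $c(v)\in[3,4)$. No value of $d_K$ lies in $(3,4]$. So only the order within $Y=\{v:d_K(v)=3\}\subseteq\{y_0,\ldots,y_3\}$ needs to be checked.

Suppose that $p,p'\in P$ can exit to $y_i$ and $y_j$, where $i\ne j$. They have the same sequence of costs. Let $t\ge0$ be the last time at which they are at the same world. After $t$ they take no step of cost $1+\varepsilon(v)$ or $4+\varepsilon(v)$, because such a cost determines the destination. So at each later time both repeat their worlds, or both take legal steps. Neither exits, since no legal step leaves an exit world and both end in tile worlds.

Legal steps from tile worlds preserve color, so $p_t=p'_t=s$. Delete the repetitions from time $t$ on, and append the exits. We obtain rows $\rho$ and $\rho'$ of equal length, whose corresponding worlds are occupied by $p$ and $p'$ at the same times.

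Suppose that a step from $\rho_k$ to $\rho'_{k+1}$ is a clash. Let $l$ be the time at which $p$ moves from $\rho_k$ to $\rho_{k+1}$. The history that follows $p$ before time $l$ and follows $p'$ from time $l$ on lies in $\sigma$. It has the same costs as $p$ before time $l$, and cost less than 2 at time $l$, where $p$ has cost 2. This contradicts the minimality of $p$. The same argument applies with the rows exchanged. By Lemma A.3(b), one row is a successor of the other.

It follows that $Y$ is empty, a singleton, or a set $\{y_i,y_{i+1}\}$. In the last case, every available exit to $y_i$ is cheaper than every available exit to $y_{i+1}$. So $c(y_i)<c(y_{i+1})$, as in $\le_K$. ∎

#### The DP Agent

Let $W=U\cup\{z,z_0,z_1\}$ and $Z=\{z_0,z_1\}$. The agent maintains a linear order on $W$ and believes its first world. Initially the worlds of $U$ come first, followed by $z$, $z_0$, $z_1$. To *promote* a set is to move it to the front, keeping the order within it and within its complement, as in lexicographic revision (Nayak, 1994).

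Let $T$ be the first time at which the observation is disjoint from $U$. The agent responds to an observation $A$ at time $t$ as follows.

- If $t<T$, she promotes $A\cap U$.
- If $t=T$, she promotes the first world of $A$. If that world is $z$, then time $T+1$ is *special*.
- If $t>T$ and $t$ is not special, she promotes $A$.
- If $t$ is special and $A\subseteq Z$, she promotes $A$.
- If $t$ is special and $A\not\subseteq Z$, she promotes $A\setminus Z$. She also exchanges $z_0$ and $z_1$, which are the last two worlds, if $z_1\in A$, $z_0\notin A$, and the past is odd.

Here the *past* is $\pi=(A_1\cap U)\ldots(A_{T-1}\cap U)$. It is *odd* if its least class is 1 and its leading color is odd.

In every case the first world of $A$ moves to the front, and the only changes are that members of $A$ overtake nonmembers. So this is a DP agent $B_G$. She is finite-state, and her automaton can be computed from $G$.

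For a row $\rho$, let $\hat\rho=\rho\,z\,z\,z_0$ if its color is even, and $\hat\rho=\rho\,z\,z_1z_1$ if its color is odd.

**Lemma A.6:** *Let $G$ be length-preserving. If $\rho'$ is a successor of $\rho$, then $\hat\rho$ defeats $\hat\rho'$ for $B_G$.*

**Proof:** We have $[\hat\rho,\hat\rho']=[\rho,\rho']\,\{z\}\,\{z,z_1\}\,Z$. The final belief is $z_1$ if the past is odd, and $z_0$ otherwise. By (F2), this is $\mathrm{last}(\hat\rho)$.

For $q\in[\hat\rho,\hat\rho']\setminus\{\hat\rho\}$, some two-element observation is reduced in $[q,\hat\rho']$ to the world of $\hat\rho'$. If the last observation is reduced, the final belief is $\mathrm{last}(\hat\rho')$. Suppose it is not, but the special observation is. Then $\{z\}$ leaves $z_0$ ahead of $z_1$, and $\{z_1\}$ puts $z_1$ ahead of $z_0$. The final belief is again $\mathrm{last}(\hat\rho')$. In the remaining case, (F2) shows that the leading color of the past is that of $\rho'$, with the same conclusion. ∎

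**Lemma A.7:** *If $G$ is acyclic, then a ranked prior captures $B_G$.*

**Proof:** For a word $w$ over $U$ and $j\in\{0,1\}$, put $f_j(w)=4+h(w)$ if $w$ is a padded row whose color has parity $j$. Put $f_0(w)=3$ if $w$ has class 0. In all remaining cases put $f_0(w)=5$ and $f_1(w)=6$. By (F1),
$$\min_\pi f_1<\min_\pi f_0\ \text{ if }\pi\text{ is odd},\qquad \min_\pi f_0<\min_\pi f_1\ \text{ otherwise.}\tag{2}$$

Let $p$ be a history of length $m$ with last world $v$. Let $T(p)$ be its first time outside $U$, or $\infty$ if there is none. We compare histories by three keys, in order:

1. a later $T(p)$ is better;
2. if $T(p)$ is finite, the world $p_{T(p)}$, in the order $z,z_0,z_1$;
3. the sequence $(\lambda_m,\ldots,\lambda_1,\varepsilon(v))$, lexicographically.

Here $\varepsilon$ increases along the initial order. We put $\lambda_t=0$ if $p_t=v$ and $\lambda_t=1$ otherwise, except when $p_{T(p)}=z$ and $t=T(p)+1$. For this $t$, let $w$ be the part of $p$ before time $T(p)$, and read $\lambda_t$ from the following table.

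| | $v\notin Z$ | $v=z_0$ | $v=z_1$ |
|---|---|---|---|
| $p_t\notin Z$ | $0$ if $v=p_t$, else $1$ | $f_0(w)$ | $7$ |
| $p_t=z_0$ | $7$ | $2$ | $7$ |
| $p_t=z_1$ | $7$ | $7$ | $f_1(w)$ |

Repeating the last world preserves the first two keys and prefixes a 0 to the third. So IN1 holds.

For IN2, compare $p^+$ with $pu$, where $u\ne\mathrm{last}(p)$. If $pu$ leaves $U$ for the first time at its last step, it loses on the first key. Otherwise the first two keys agree. We have $\lambda_{m+1}(p^+)=0\le\lambda_{m+1}(pu)$. Also $\lambda_m(p^+)<\lambda_m(pu)$, because in each row of the table the entry with $v=p_t$ is strictly the smallest. So the prior is inertial.

It remains to show that ordering the worlds $v$ by the minimal history in $\sigma v$ gives the agent's order after $\sigma=A_1\ldots A_m$. Let $\chi_t(v)$ be 0 if $v$ is promoted at time $t$, and 1 otherwise. In the absence of a special time, the agent's order is the lexicographic order of $(\chi_m(v),\ldots,\chi_1(v),\varepsilon(v))$.

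Suppose first that every $A_t$ meets $U$. For $v\in U$, a minimal history in $\sigma v$ stays in $U$ and visits $v$ whenever possible, so $\lambda_t=\chi_t(v)$ for $t\le m$. The other three worlds come last, by the first key, and in the right order, by the second.

Otherwise, for every $v$, a minimal history in $\sigma v$ stays in $U$ before the agent's time $T$, and is at the first world of $A_T$ at time $T$. At each nonspecial time $t\le m$, the least possible $\lambda_t$ is $\chi_t(v)$. If there is no special time, we are done.

If the special time is $m+1$, then $\lambda_{m+1}$ is 0 for $v\notin Z$, is 2 for $z_0$, and exceeds 2 for $z_1$. This keeps $z_0,z_1$ last, as in the agent's order.

Finally, suppose that the special time is at most $m$, with observation $A$. The least possible values of $\lambda_{T+1}$ are as follows.

- If $A\subseteq Z$, the value is 2 for $z_0$ if $z_0\in A$, is $\min_\pi f_1$ for $z_1$ if $z_1\in A$, and is 7 for all other worlds.
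- If $A\not\subseteq Z$, the value is 0 on $A\setminus Z$, and 1 on the other worlds outside $Z$. For $z_0$ it is 2 if $z_0\in A$, and $\min_\pi f_0$ otherwise. For $z_1$ it is $\min_\pi f_1$ if $z_1\in A$, and 7 otherwise.

The values $0,1,2,7$ can be attained together with $\lambda_t=\chi_t(v)$ for all $t\le T$. Each of the remaining values belongs to just one world, so for that world the earlier coordinates do not matter. By (2), the coordinates up to $T+1$ therefore give exactly the agent's order after the special step. The later coordinates can be minimized independently, and they reproduce her later promotions. ∎

#### Proof of Theorem 5.2

Take the graph $G$ of Lemma A.2(a), and put $\circ_M=\circ_G$ and $B_M=B_G$. If $M$ does not halt, apply Lemmas A.5 and A.7.

If $M$ halts, go around a cycle of $G$ four times, advancing the color at each edge. This gives a cyclic sequence of rows, each a successor of the previous one. Lemmas A.4 and A.6 turn it into cycles of defeats. By Lemma 4.2, no prior captures either the operator or the agent.

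For membership in co-r.e., fix a finite-state agent. A *solution at horizon $m$* is a preorder on the subsets of $W^m$ that satisfies A1, A2, and POS, and gives the right beliefs for sequences of length at most $m$. For the ranked problem, we also require it to be ranked. There are finitely many candidates, and each can be checked.

A solution at horizon $m+1$ restricts to one at horizon $m$. By König's lemma, if there are solutions at all horizons, there is a compatible sequence of them. Their union, with equivalent events identified, is a capturing prior. So the absence of a prior is witnessed at a finite horizon. For an operator, apply this test to each of the finitely many initial belief sets. ∎

### A.3 Proofs for Section 6

We begin with the fact behind Theorem 6.1. For an AGM operator, an arc never runs against the order of the prefixes.

**Lemma A.8:** *Let $B$ be the agent defined by an AGM operator and an initial belief set, and suppose that a ranked prior captures $B$. Let $\preceq$ be any total preorder on $W^m$ that realizes $B$. If there is an arc from $pu$ to $rv$, where $p,r\in W^m$, then $p\preceq r$.*

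**Proof:** Put $\sigma=[p,r]$, $L=B(\sigma)$, and $A=\{u,v\}$. We show that $p$ is minimal in $\sigma$.

Suppose not. Let $q_1,\ldots,q_n$ be the minimal histories in $\sigma$, and put $K_j=B([q_j,r])$. By (1), the sets $K_j$ have union $L$. Since $L\circ K_j=K_j$ and $L\circ L=L$, we have
$$B(\sigma K_jA)=K_j\circ A\qquad\text{and}\qquad B(\sigma LA)=L\circ A .$$
The set $\sigma LA$ is the union of the sets $\sigma K_jA$. Under the given ranked prior, the minimal histories of a finite union are those of its most plausible parts. Hence, for some nonempty set $J$ of indices,
$$B([pu,rv])=L\circ A=\bigcup_{j\in J}K_j\circ A=\bigcup_{j\in J}B([q_ju,rv]).$$

Each $q_ju$ lies in $[pu,rv]\setminus\{pu\}$. If the arc is weak, $u$ belongs to the left side but to none of the sets on the right. If it is strict, $v$ belongs to all the sets on the right but not to the left side. Both are impossible. ∎

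**Proof of Theorem 6.1:** By Theorem 4.1, the agent satisfies PAIR1, PAIR2, and ACYC. Consider the arcs within $W^m$. To a history $p$ assign a pair, consisting of the number of histories from which $p$ is reachable and the alphabetically first member of its strongly connected component. Let $\sqsubseteq_m$ order histories lexicographically by these pairs.

This preorder respects the arcs, so it realizes $B$ by Lemma A.1. Two histories are tied in it exactly when they lie in the same component.

Let $\preceq_1$ be $\sqsubseteq_1$. Let $\preceq_{m+1}$ compare histories first by their prefixes of length $m$, using $\preceq_m$, and then by $\sqsubseteq_{m+1}$. If $\preceq_m$ realizes $B$, then Lemma A.8 shows that $\preceq_{m+1}$ respects the arcs within $W^{m+1}$. By induction, every $\preceq_m$ realizes $B$.

IN2 follows from $B(pW)=\{\mathrm{last}(p)\}$. For IN1, strict comparisons are preserved by construction. So suppose that $p$ and $r$ are tied in $\preceq_m$. Then they lie in the same component.

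Define a preorder on $W^m$ by comparing $q^+$ and $q'^+$ under $\sqsubseteq_{m+1}$. The $\sqsubseteq_{m+1}$-minimal histories in $\sigma W$ all have the form $q^+$, and $B(\sigma W)=B(\sigma)$. So this preorder realizes $B$. By Lemma A.1 it respects the arcs, and hence it ties $p$ with $r$. Thus $p^+$ and $r^+$ are tied in $\sqsubseteq_{m+1}$, and so in $\preceq_{m+1}$.

We have obtained an inertial, chronological prior that captures $B$. An arc can be tested in polynomial space by enumerating the histories in $[p,r]$. Reachability can then be tested in polynomial space (Savitch, 1970), and the pairs can be computed by enumerating $W^m$. So the comparison problem is in PSPACE. ∎

**Proof of Theorem 6.2:** Take $\circ_G$ for the graph of Lemma A.2(b). By Lemma A.5, a ranked prior captures it. Let $\mathrm{Pl}$ be any prior that captures it. If $x\in X_j$, then $e_{x,j}$ leads to $e_{x,1-j}$, and the color returns to its starting value along the way. Lemmas A.4 and 4.2 give
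$$\mathrm{Pl}(\rho(e_{x,j},0))>\mathrm{Pl}(\rho(e_{x,1-j},0)).\tag{3}$$
So $x\in X_0$ if and only if $\mathrm{Pl}(\rho(e_{x,0},0))>\mathrm{Pl}(\rho(e_{x,1},0))$. Both rows can be computed from $x$ in polynomial time. ∎

**Proof of Theorem 6.3:** Take the graph of Lemma A.2(c), and let $W=U$. Define an auxiliary linear order on each $W^m$ by looking at the first time at which two histories differ. If one of them repeats its previous world at that time, it comes first. Otherwise a fixed order on $W$ decides. This order satisfies IN1 and IN2, and a synchronous automaton recognizes it.

The prior compares histories first by class. Within class 1 it uses $h$, and within classes 0 and 2 it uses the auxiliary order. Repeating the last world preserves both the class and $h$, so IN1 holds. For $v\ne\mathrm{last}(p)$, either $pv$ has a higher class than $p^+$, or both have class 0 or both have class 2. So IN2 holds. The prior is therefore inertial, and defines an AGM agent $B$.

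If $\sigma$ has least class 1, then $B(\sigma)=\{y_i\}$ for the leading color $i$, by (F1). Otherwise $B(\sigma)$ consists of the last world of the first history of least class in $\sigma$, under the auxiliary order. This description does not mention $h$. It uses only relations recognized by synchronous automata, Boolean operations, and quantifiers over histories of the same length as $\sigma$. Regular languages are closed under these operations, so $B$ is finite-state.

Now let $\mathrm{Pl}$ be any prior that captures $B$. By (F2), each padded row defeats its successors padded to the same length. If $x\in X_j$, pad all the rows on the path from $e_{x,j}$ to $e_{x,1-j}$ to a common length. Lemma 4.2 gives (3) for the padded rows.

To remove the padding, suppose that $r$ and $p$ are distinct histories of equal length with $\mathrm{Pl}(r^+)>\mathrm{Pl}(p^+)$. Since $B(pW)=\{\mathrm{last}(p)\}$, we have, as events,
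$$\mathrm{Pl}(p\setminus p^+)<\mathrm{Pl}(p^+)<\mathrm{Pl}(r^+)\le\mathrm{Pl}(r).$$
So both $p^+$ and $p\setminus p^+$ are negligible in $r\cup p$. Their union $p$ is therefore negligible there, which says that $\mathrm{Pl}(r)>\mathrm{Pl}(p)$. Repeating this argument gives (3) for the unpadded rows.

The set
$$\{x:\mathrm{Pl}(\rho(e_{x,0},0))>\mathrm{Pl}(\rho(e_{x,1},0))\}$$
thus contains $X_0$ and is disjoint from $X_1$. It is not recursive, so the comparison problem of $\mathrm{Pl}$ is undecidable. ∎
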